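# Rank Reduction of Correlation Matrices Can Have Superexponentially Many Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the minima of the distance from a given matrix to the $n\times n$ correlation matrices of rank at most $d$, for equal weights and $2\le d\le n-1$. With $k=\min(d,n-d)$, the worst-case number of strict local minima is $(k+1)^{\Theta(n)}$. The same holds for the number of connected components of the set of global minima. For $d=\lfloor n/2\rfloor$, both numbers are $n^{\Theta(n)}$. The examples are positive definite correlation matrices. For large $k$, they lie in an open set of targets on which the Lagrange multiplier test for global optimality accepts no point. The worst-case number of non-degenerate stationary points is $k^{(1+o(1))n}$ when $k\to\infty$ and $k=o(n)$.

## 1. Introduction

Calibrating a factor model to measured correlations leads to the following problem. Let $\mathcal U_n$ be the set of real symmetric $n\times n$ matrices with unit diagonal. Let $C_{n,d}$ consist of its positive semidefinite elements of rank at most $d$. Given a target $C\in\mathcal U_n$,

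$$
\textbf{minimize }\ F_C(X)=\tfrac12\|C-X\|^2\qquad\textbf{subject to }\ X\in C_{n,d}. \tag{1.1}
$$

The norm is the Frobenius norm, so all weights are equal. The set of global minimizers is denoted by $\mathrm{Sol}(C)$. Throughout,

$$2\le d\le n-1,\qquad k=\min(d,n-d).$$

As a small example, take $n=4$ and $d=2$, and let all off-diagonal entries of $C$ be $3/4$. There are exactly three solutions. Each splits the indices into two pairs and raises the correlation within the pairs to $1$. This follows from Lemma 6.1 below, with $X_0=\frac78\mathbf 1\mathbf 1^T$.

Grubišić and Pietersz (2007) treat (1.1) in two steps. They compute a local minimizer by optimisation on a manifold, and then apply an eigenvalue test whose success proves global optimality. Two questions determine how far this programme can be taken. How many minima can the first step encounter? Can the second step reject all of them?

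Without the diagonal constraint, a generic target has one local minimizer. For $d=1$ the feasible set has $2^{n-1}$ points, and one might expect this discrete case to be the worst. We show that it is not.

Let $N(n,d)$ denote either the largest number of strict local minimizers or the largest number of connected components of $\mathrm{Sol}(C)$. The maximum is taken over positive definite correlation matrices $C$. We prove that

$$
(k+1)^{cn}\ \le\ N(n,d)\ \le\ (30k)^n\qquad(n\ge8), \tag{1.2}
$$

with an absolute constant $c>0$. As $k\to\infty$, the lower bound can be taken to be $k^{(1/2-o(1))(n-k)}$. In that regime, this many local minimizers persist on an open set of targets, and the test accepts none of them. For non-degenerate stationary points, the exponent $n$ in the upper bound is asymptotically exact when $k\to\infty$ and $k=o(n)$.

A change of variables cannot remove these minima. Under any continuous map onto $C_{n,d}$, preimages of local minimizers are local minimizers. This applies in particular to the Cholesky manifold of Grubišić and Pietersz.

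Section 2 reviews earlier work, and Section 3 describes the method. Section 4 gives the upper bound. Section 5 studies an auxiliary problem on two spheres, from which Section 6 derives the lower bounds. Section 7 concludes. Four proofs are placed in appendices.

## 2. Literature review

We discuss five lines of work, starting with the most recent.

First, Bisson, Loiseaux and Pennec (2026) and Chen (2024) develop the quotient geometry of $C_{n,d}$, including its strata, geodesics and curvature. Their subject is the feasible set itself.

Second, O'Carroll, Srinivas and Vijayaraghavan (2022) and Waldspurger and Waters (2020) consider linear objectives on $C_{n,d}$. They construct, respectively, non-global local minima and non-global second-order critical points. These results concern the ranks at which such points exist.

Third, Draisma et al. (2016) and Ottaviani, Spaenlehauer and Sturmfels (2014) count complex critical points of distance problems. Our upper bound uses standard tools of that subject, and the exchange of rank and corank in its proof is their duality. A complex count does not say how many critical points can be real, or how many can be minima. Our main contribution is the lower bounds. To our knowledge, no superexponential lower bound was known for (1.1).

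Fourth, Zhang and Wu (2003) gave a Lagrange multiplier condition for global optimality. Grubišić and Pietersz (2007) showed how to recover the multipliers from a stationary point, which turns the condition into a test. The associated duality theory is developed by Gao and Sun (2010) and Li and Qi (2011).

Fifth, Martínez (1994) proved that a quadratic function on one sphere has at most one non-global local minimizer. Our construction rests on the very different behaviour of two coupled spheres.

## 3. Methodology

Let $C^*_{n,d}$ be the manifold of correlation matrices of rank exactly $d$. A *stationary point* is a critical point of $F_C$ on this manifold. It is *non-degenerate* if the Hessian there is invertible. We write $\mathrm{diag}(A)$ for the diagonal part of $A$, and $\Pi_T$ for the orthogonal projection onto a subspace $T$.

### 3.1 Basic idea

We first find a quadratic function of two unit vectors in $\mathbb R^{q+1}$ with $q$ separated global minima. We then choose a target whose solution set contains many such pairs of vectors as coordinates. A small perturbation of the target makes every pair minimize the quadratic function.

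The constraints force the $q$ minima to be used about equally often. Permuting the pairs then produces the required number of solutions.

### 3.2 Certificates

We use the semidefinite form of the Eckart–Young theorem; see, e.g., Gao and Sun (2010). Let $A$ be symmetric, with $d$-th largest eigenvalue $\mu_d$, and put $\mu_*=\max(\mu_d,0)$. Let $A_>$ be the part of the spectral decomposition of $A$ with eigenvalues above $\mu_*$. The positive semidefinite matrices of rank at most $d$ nearest to $A$ are exactly

$$X=A_>+\mu_*P. \tag{3.1}$$

Here $P$ is any orthogonal projection of rank $d-\mathrm{rank}A_>$ with range in $\ker(A-\mu_*I)$. The second term is absent if $\mu_*=0$.

Two consequences will be used. Every such $X$ satisfies $(A-X)X=0$. Also, an eigenvector of $A$ with eigenvalue other than $\mu_*$ is an eigenvector of $X$.

**Definition 3.1.** A matrix $X\in C_{n,d}$ is *certified* for $C$ if it has the form (3.1) for $A=C+\Lambda$, with some diagonal $\Lambda$.

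The test of Grubišić and Pietersz (2007, Theorem 6.3 in the arXiv version) accepts $X$ if it retains the $d$ eigenvalues of $C+\Lambda$ of largest absolute value. Every point accepted by that test is certified.

**Lemma 3.2.** *If $X$ is certified by $\Lambda$, then $X\in\mathrm{Sol}(C)$. Moreover, every $X'\in\mathrm{Sol}(C)$ is certified by the same $\Lambda$, and*

$$\Lambda=\mathrm{diag}\big((X'-C)X'\big). \tag{3.2}$$

*The set of targets that have a certified point is closed.*

*Proof:* On $C_{n,d}$ we have $\|C+\Lambda-X'\|^2=\|C-X'\|^2+\|\Lambda\|^2$. This gives the first two claims. The diagonal of $(C+\Lambda-X')X'=0$ gives (3.2), which is the multiplier formula of Grubišić and Pietersz. Closedness follows from the compactness of $C_{n,d}$ and the continuity of (3.2). $\square$

### 3.3 Perturbation of the target

**Lemma 3.3.**

(i) *Let $B$ be symmetric with zero diagonal, and let $X_\varepsilon\in\mathrm{Sol}(C-\varepsilon B)$. As $\varepsilon\downarrow0$, every limit point of $X_\varepsilon$ minimizes $\langle B,\cdot\rangle$ over $\mathrm{Sol}(C)$.*

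(ii) *Suppose that $F_C$ has at least $L$ strict local minimizers, or that $\mathrm{Sol}(C)$ has at least $L$ components. Then every target sufficiently close to $C$ has at least $L$ local minimizers.*

*Proof:* (i) For $X\in\mathrm{Sol}(C)$ we have

$$0\le F_C(X_\varepsilon)-F_C(X)\le\varepsilon\langle B,X-X_\varepsilon\rangle.$$

So limit points lie in $\mathrm{Sol}(C)$, and $\langle B,X_\varepsilon\rangle\le\langle B,X\rangle$.

(ii) The set $\mathrm{Sol}(C)$ is compact and semialgebraic, so it has finitely many components. Take disjoint closed $\delta$-neighbourhoods of the $L$ points or components. For small $\delta$, the minimum of $F_C$ over each neighbourhood is strictly below its minimum over the boundary. These strict inequalities survive a small change of $C$. $\square$

## 4. The upper bound

The proof of the following theorem is in Appendix A.

**Theorem 4.1.** *For every $C\in\mathcal U_n$, each of the following is at most $(30k)^n$:*

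1. *the number of non-degenerate stationary points;*
2. *the number of strict local minimizers;*
3. *the number of connected components of $\mathrm{Sol}(C)$.*

*For almost every $C$, all local minimizers are strict.*

## 5. A quadratic problem on two spheres

### 5.1 One pair of vectors

Let $S^q$ be the unit sphere in $\mathbb R^{q+1}$, with coordinates numbered $0,\dots,q$, and let $e_0=(1,0,\dots,0)$. The next proposition is proved in Appendix B.

**Proposition 5.1.** *For every $q\ge2$ there is a function*

$$E(u,v)=u\cdot v+u^TMu+p\cdot u+e_0\cdot v+\mathrm{const}, \tag{5.1}$$

*with $M=\mathrm{diag}(M_0,\dots,M_q)$ and $0<M_1<\dots<M_q$, that has the following properties.*

(i) *$E\ge0$ on $S^q\times S^q$.*

(ii) *There are constants $\alpha_j>0$ such that every zero of $E$ on $S^q\times S^q$ equals $(u(\lambda),v(\lambda))$ for some $\lambda\ge0$, where*

$$u_j(\lambda)=\frac{\alpha_jM_j}{\lambda+M_j}\quad(1\le j\le q),\qquad u_0(\lambda)>0,\qquad v(\lambda)=-\frac{u(\lambda)+e_0}{|u(\lambda)+e_0|}.$$

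(iii) *There are $q$ distinct values $\lambda_1,\dots,\lambda_q$ that give zeros.*

We also note that, for $\lambda\ne\lambda'$,

$$u(\lambda)-u(\lambda')\ \text{ and }\ v(\lambda)-v(\lambda')\ \text{ are linearly independent.} \tag{5.2}$$

Indeed, $w=u(\lambda)+e_0$ and $w'=u(\lambda')+e_0$ are distinct non-zero points on a sphere through the origin, so they are independent. Their lengths differ, because $|w|^2=2+2u_0(\lambda)$ is strictly increasing in $\lambda$. Hence $w-w'$ and $w/|w|-w'/|w'|$ are independent.

### 5.2 Many pairs

Let $2\le q\le m$. Write $m=m_1+\dots+m_q$, with positive integers that are as equal as possible. An *arrangement* of $q$ distinct objects is a sequence of length $2m$ in which each half contains the $j$-th object exactly $m_j$ times.

Let $\Gamma$ be the group of permutations of $\{1,\dots,2m\}$ that preserve each half. It acts transitively on the arrangements, whose number is

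$$L(m,q)=\Big(\frac{m!}{m_1!\cdots m_q!}\Big)^2\ \ge\ (q/4)^{2m}. \tag{5.3}$$

For the inequality, note that the multinomial coefficients sum to $q^m$. There are at most $4^m$ of them, and ours is the largest.

Fix an arrangement $(u_a^*,v_a^*)_{a=1}^{2m}$ of the $q$ zeros in Proposition 5.1(iii).

**Lemma 5.2.** *Let $(u_a,v_a)_{a=1}^{2m}$ be zeros of $E$ on $S^q\times S^q$ such that*

$$\sum_au_a=\sum_au_a^*,\qquad\sum_au_{aj}^2=\sum_a(u_{aj}^*)^2\ \text{ for all }j,\qquad\sum_{a\le m}u_a=\sum_{a>m}u_a.$$

*Then $(u_a,v_a)_{a=1}^{2m}$ is an arrangement.*

*Proof:* We adapt the classical argument for the neighbourliness of the moment curve. Let $\nu_a$ and $\nu_a^*$ be the parameters of the two sequences, as in Proposition 5.1(ii).

The identity $\sum_a\phi(\nu_a)=\sum_a\phi(\nu_a^*)$ holds for $\phi=1$. By the first two hypotheses, it also holds for $\phi(\lambda)=(\lambda+M_j)^{-1}$ and $(\lambda+M_j)^{-2}$, with $1\le j\le q$. By partial fractions it therefore holds for

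$$\phi(\lambda)=\prod_{j=1}^q\frac{(\lambda-\lambda_j)^2}{(\lambda+M_j)^2}.$$

This function is non-negative and vanishes at every $\nu_a^*$. So every $\nu_a$ is one of the $\lambda_j$.

Let $\lambda_j$ occur $m_j'$ times in the first half and $m_j''$ times in the second. By the first and third hypotheses, the Cauchy matrix $\big(1/(M_i+\lambda_j)\big)_{i,j=1}^q$ annihilates both $(m_j'+m_j''-2m_j)_j$ and $(m_j'-m_j'')_j$. This matrix is invertible, so $m_j'=m_j''=m_j$. $\square$

## 6. The lower bounds

### 6.1 Targets with a known solution set

Let $X_0\succeq0$ have rank less than $d$, with all non-zero eigenvalues at least $1$. Let $T$ be a subspace of $\ker X_0$. Define

$$\mathcal G=\big\{X_0+\tfrac12P:\ P\text{ is an orthogonal projection of rank }d-\mathrm{rank}X_0\text{ with range in }T\big\}.$$

For a parameter $\kappa$, put

$$A=X_0+\tfrac12\Pi_T+\kappa(\Pi_{\ker X_0}-\Pi_T),\qquad C_0=A-\mathrm{diag}(A)+I. \tag{6.1}$$

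**Lemma 6.1.** *Suppose that $\mathcal G\cap\mathcal U_n$ is not empty. For $\kappa<\frac12$ sufficiently close to $\frac12$, the matrix $C_0$ is a positive definite correlation matrix, and $\mathrm{Sol}(C_0)=\mathcal G\cap\mathcal U_n$.*

*Proof:* For $\kappa<\frac12$, the matrices (3.1) associated with $A$ form the set $\mathcal G$. Lemma 3.2 then gives the solution set.

By continuity, it is enough to check definiteness at $\kappa=\frac12$. Take $X\in\mathcal G\cap\mathcal U_n$. Then $A=X+\frac12\Pi_{\ker X}\succeq\frac12I$, and

$$C_0=\big(A-\tfrac12I\big)+\tfrac12\big(I-\mathrm{diag}(\Pi_{\ker X})\big).$$

The last term is positive definite, since no coordinate vector lies in $\ker X$. $\square$

### 6.2 The case of bounded $k$

**Proposition 6.2.** *For $n\ge8$ and $2\le d\le n-1$, some positive definite correlation matrix has a finite solution set with at least $2^{n/12}$ elements.*

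*Proof:* For an even number $l$, let $T$ consist of the vectors with zero sum that are supported on the first $l$ coordinates. The rank-one projections into $T$ whose first $l$ diagonal entries equal $1/l$ are the matrices $ss^T/l$, where $s\in T$ has $l$ entries $\pm1$. There are $\frac12\binom l{l/2}$ of them.

If $d\le n/2$, let $l$ be the largest even number not exceeding $n-d+2$. Let $a\in\mathbb R^{n-d+2}$ have its first $l$ entries equal to $\sqrt{1-1/(2l)}$, and any remaining entry equal to $1$. Take $X_0=aa^T\oplus I_{d-2}$. The unit diagonal holds exactly when $P=ss^T/l$.

If $d>n/2$, let $l$ be the largest even number not exceeding $d$. Let $X_0$ be the direct sum of the $l\times l$ matrix $(\frac12+\frac1l)\mathbf 1\mathbf 1^T$ and of $d-l+1$ all-ones matrices of total order $n-l$. The unit diagonal holds exactly when $P=\Pi_T-ss^T/l$.

In both cases $l\ge\max(4,n/3)$, so $\frac12\binom l{l/2}\ge2^{l/2-1}\ge2^{n/12}$. Apply Lemma 6.1. $\square$

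### 6.3 Matrices with prescribed row and column lengths

Let $\rho\in\{1,2\}$, and let $r,m$ be positive integers with

$$2r+3\le k,\qquad 2\rho m+r+1\le n-k. \tag{6.2}$$

Consider matrices $y\in\mathbb R^{2\rho m\times r}$, divided into $\rho$ blocks of $2m$ rows. Call $y$ *balanced* if, in each block, the first $m$ rows and the last $m$ rows have the same sum. The same term applies to single columns.

Fix a balanced $y^*$ with $\|y^*\|<1$ whose rows have equal length within each block. Let $\mathcal Y$ be the set of balanced matrices with the same row lengths and column lengths as $y^*$. Put

$$W=(I-y^Ty)^{1/2},\qquad U(y)=\begin{pmatrix}y\\ W/\sqrt2\\ W/\sqrt2\\ 0\end{pmatrix}\in\mathbb R^{n\times r}.$$

The columns of $U(y)$ are orthonormal. The group $\Gamma$ acts on $\mathbb R^n$ by permuting the coordinates of all $\rho$ blocks simultaneously. The next proposition is proved in Appendix C.

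**Proposition 6.3.** *There are a positive definite correlation matrix $C_0$ of the form (6.1), a symmetric matrix $X_1$, and a choice of sign, such that:*

(i) *the map $y\mapsto X(y)=X_1\pm\frac12U(y)U(y)^T$ is a homeomorphism from $\mathcal Y$ onto $\mathrm{Sol}(C_0)$;*

(ii) *$C_0$ and $X_1$ are $\Gamma$-invariant, and the entries of $C_0$ between different blocks vanish;*

(iii) *$X_1$ acts as a scalar on the balanced vectors supported on the first $2\rho m$ coordinates.*

### 6.4 Many global minima, and no certificate

**Theorem 6.4.** *Let $2\le q\le m$ be integers with $2q+5\le k$ and $4m+q+2\le n-k$. There is a positive definite correlation matrix $C$ such that:*

(i) *$\mathrm{Sol}(C)$ has at least $L(m,q)\ge(q/4)^{2m}$ connected components;*

(ii) *every target sufficiently close to $C$ has at least $L(m,q)$ local minimizers, and has no certified point.*

*Proof: Step 1. The solution set before perturbation.* Apply Proposition 6.3 with $\rho=2$ and $r=q+1$. For small $\eta>0$, let the first block of $y^*$ have rows $\eta u_a^*$, and let the second have rows $\eta^2v_a^*$.

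Write the rows of $y\in\mathcal Y$ as $\eta u_a$ and $\eta^2v_a$. This identifies $\mathcal Y$ with the set of sequences in $(S^q\times S^q)^{2m}$ that are balanced and satisfy

$$\sum_a\big(u_{aj}^2+\eta^2v_{aj}^2\big)=\sum_a\big((u^*_{aj})^2+\eta^2(v^*_{aj})^2\big),\qquad j=0,\dots,q. \tag{6.3}$$

For every $\eta$, this set contains all arrangements.

*Step 2. The perturbation.* Put $\bar u=\sum_au_a^*$, and define on $\mathcal Y$

$$\ell=\sum_a\big(u_a\cdot v_a+p\cdot Wu_a+e_0\cdot Wv_a\big)+\Big|\sum_au_a\Big|^2-2\bar u\cdot W\sum_au_a.$$

The quantities $u_a\cdot v_a$, $(Wu_a)_j$, $(Wv_a)_j$ and $u_a\cdot u_b$ with $a\ne b$ are fixed non-zero multiples of off-diagonal entries of $U(y)U(y)^T$. Hence

$$\ell=\langle B,X(y)\rangle+\mathrm{const}$$

for a $\Gamma$-invariant symmetric matrix $B$ with zero diagonal. The submatrix of $B$ between the two blocks is a non-zero multiple of $I_{2m}$.

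By (6.3), the sum $\sum_a(u_a^TMu_a+\eta^2v_a^TMv_a)$ is constant on $\mathcal Y$. Also $W=I+O(\eta^2)$. So, after adding a constant,

$$\ell=\sum_aE(u_a,v_a)+\Big|\sum_au_a-\bar u\Big|^2+O(\eta^2),$$

uniformly on $\mathcal Y$. The first two terms are non-negative and vanish at arrangements. They therefore vanish at every limit point of minimizers of $\ell$ as $\eta\downarrow0$. Such a limit point is balanced and satisfies (6.3) with $\eta=0$. By Lemma 5.2, it is an arrangement.

Surround the arrangements by open balls of equal radius with disjoint closures. By (5.2), the radius can be chosen so that every sequence in these balls has the following property:

$$u_a-u_b\text{ and }v_a-v_b\text{ are linearly independent for some }a,b\le m. \tag{6.4}$$

Fix $\eta$ so small that the set $\mathcal M$ of minimizers of $\ell$ lies in the union of the balls. Then $X(\mathcal M)$ is a union of $L(m,q)$ disjoint compact sets, which $\Gamma$ permutes transitively.

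*Step 3. Counting components.* For small $\varepsilon>0$, the matrix $C_\varepsilon=C_0-\varepsilon B$ is a $\Gamma$-invariant positive definite correlation matrix. Choose disjoint open neighbourhoods of equal radius around the compact sets of Step 2. By Lemma 3.3(i), their union contains $\mathrm{Sol}(C_\varepsilon)$ for all small $\varepsilon$.

The set $\mathrm{Sol}(C_\varepsilon)$ is non-empty and $\Gamma$-invariant, so it meets every one of these neighbourhoods. This proves (i) for $C=C_\varepsilon$.

*Step 4. Absence of a certificate.* Suppose that $X_\varepsilon$ is certified for $C_\varepsilon$ by $\Lambda_\varepsilon$, along a sequence $\varepsilon\downarrow0$. Passing to a subsequence, we have $X_\varepsilon\to X(y)$ with $y\in\mathcal M$. Choose $a,b$ for this $y$ as in (6.4).

Formula (3.2) holds for all $\Gamma$-images of $X_\varepsilon$. So $\Lambda_\varepsilon$ is $\Gamma$-invariant, and hence so is $A_\varepsilon=C_\varepsilon+\Lambda_\varepsilon$. Consider the vectors

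$$\xi_1=e_a-e_b,\qquad\xi_2=e_{2m+a}-e_{2m+b}$$

in $\mathbb R^n$. They span the $(-1)$-eigenspace of the transposition $(a\,b)\in\Gamma$, so $A_\varepsilon$ preserves this plane.

By Proposition 6.3(ii) and the form of $B$, we have $\xi_1^TA_\varepsilon\xi_2\ne0$. Thus $A_\varepsilon$ has two distinct eigenvalues on the plane. At least one differs from $\mu_*$ in (3.1). Therefore $X_\varepsilon$ has a unit eigenvector in the plane.

By compactness, $X(y)$ also has a unit eigenvector $\xi$ in the plane. By Proposition 6.3(iii), $\xi$ is an eigenvector of the projection $U(y)U(y)^T$. Since $|U(y)^T\xi|\le\|y\|<1$, the eigenvalue is $0$. But $U(y)^T\xi=0$ is a non-trivial linear relation between $u_a-u_b$ and $v_a-v_b$, which contradicts (6.4).

So $C_\varepsilon$ has no certified point for small $\varepsilon$. Part (ii) now follows from Lemmas 3.2 and 3.3(ii). $\square$

### 6.5 Stationary points

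For stationary points, single vectors can replace the pairs, and the exponent doubles. The proof is in Appendix D.

**Theorem 6.5.** *Let $2\le r\le m$ be integers with $2r+3\le k$ and $2m+r+1\le n-k$. Some positive definite correlation matrix has at least $L(m,r)\ge(r/4)^{2m}$ non-degenerate stationary points.*

### 6.6 Growth rates

Let $N(n,d)$ have either of the meanings given in Section 1. Let $S(n,d)$ be the corresponding maximum number of non-degenerate stationary points.

**Corollary 6.6.** *The bounds (1.2) hold. As $k\to\infty$, uniformly in $n$,*

$$N(n,d)\ge k^{(1/2-o(1))(n-k)},\qquad S(n,d)\ge k^{(1-o(1))(n-k)}.$$

*In particular, $S(n,d)=k^{(1+o(1))n}$ if $k\to\infty$ and $k=o(n)$.*

*Proof:* The upper bounds are Theorem 4.1. By that theorem and Lemma 3.3(ii), a lower bound for components is also a lower bound for strict local minimizers.

In Theorems 6.4 and 6.5, take $q=r=\lfloor k/\log k\rfloor$ and take $m$ as large as allowed. Since $n-k\ge k$, this gives the two asymptotic bounds. Since $n-k\ge n/2$, the first implies (1.2) for all $k$ above an absolute constant. Proposition 6.2 covers the remaining values of $k$. $\square$

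## 7. Conclusions

For equal weights, the worst-case number of minima in rank reduction is determined by $n$ and $\min(d,n-d)$, up to a constant factor in the exponent. When both the rank and the corank grow, this number exceeds every exponential in $n$. The multiplier test can then reject all the minima on an open set of positive definite targets.

These are worst-case results. The construction uses widely separated scales, and we make no claim about typical market data. We have also not determined the exact constant in the exponent for minima. When $k\to\infty$ and $k=o(n)$, it lies between $1/2$ and $1$. Theorem 6.5 shows that counting stationary points cannot narrow this gap.

## Appendix A. Proof of Theorem 4.1

*Generic targets.* The manifold of positive semidefinite matrices of rank $d$ has normal space $\{Z=Z^T:ZX=0\}$ at $X$. If $X$ has unit diagonal and $D$ is diagonal, then $DX+XD$ is tangent and has diagonal $2D$. So $C^*_{n,d}$ is a submanifold of $\mathcal U_n$, with normal space $\{Z-\mathrm{diag}(Z):ZX=0\}$. This representation is unique, because a diagonal $Z$ with $ZX=0$ vanishes.

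The normal bundle and its end-point map are therefore

$$\mathcal N=\{(X,Z):X\in C^*_{n,d},\ Z=Z^T,\ ZX=0\},\qquad\mathcal E(X,Z)=X+Z-\mathrm{diag}(Z).$$

Stationary points for $C$ correspond to points of $\mathcal E^{-1}(C)$. They are non-degenerate exactly where $\mathcal E$ is regular (Milnor 1963, Section 6).

Outside a null set of $\mathcal N$, the matrix $X$ has $d$ distinct non-zero eigenvalues and $Z$ has $n-d$ distinct non-zero eigenvalues. For $Z$, this holds almost everywhere in each fibre. For $X$, write $X=YY^T$. The discriminant of $Y^TY$ is analytic on the connected manifold $(S^{d-1})^n$. It is not identically zero, since by the Schur–Horn theorem a correlation matrix can have any non-negative spectrum with sum $n$. The claim follows because $Y\mapsto YY^T$ is a submersion from the full-rank factors onto $C^*_{n,d}$.

Call $C$ *generic* if it is a regular value of $\mathcal E$ and is not in the image of this null set. By Sard's theorem, and since $\dim\mathcal N=\dim\mathcal U_n$, almost every target is generic.

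*A polynomial system.* Let $C$ be generic and let $(X,Z)\in\mathcal E^{-1}(C)$. Put $\Lambda=\mathrm{diag}(Z)$, so that $C+\Lambda=X+Z$. Put $V=X$ if $k=d$, and $V=Z$ otherwise.

Write $V=\sum_{j=1}^kw_jw_j^T$, where $w_j\in\mathbb C^n$ is $\sqrt{\mu_j}$ times a real unit eigenvector for the non-zero eigenvalue $\mu_j$. Then

$$(C+\Lambda-\mu_jI)w_j=0,\qquad w_j^Tw_j=\mu_j,\qquad\mathrm{diag}\Big(\sum_jw_jw_j^T\Big)=\begin{cases}I,&k=d,\\ \Lambda,&k\ne d.\end{cases} \tag{A.1}$$

This is a square system in the unknowns $(w,\mu,\Lambda)$. Through signs and orderings, each stationary point gives $2^kk!$ solutions. Different stationary points give different solutions.

We claim that these solutions are non-singular. A vector in the kernel of the Jacobian gives a solution of (A.1) over the ring $\mathbb C[\epsilon]/(\epsilon^2)$. For $i\ne j$ we have $(\mu_i-\mu_j)w_i^Tw_j=0$, and $\mu_i-\mu_j$ is invertible in this ring. Hence $w_i^Tw_j=0$. It follows that $Vw_j=\mu_jw_j$ and $(C+\Lambda-V)V=0$ over the ring. The first-order terms give

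$$\dot ZX+Z\dot X=0,\qquad\dot X+\dot Z=\dot\Lambda,\qquad\mathrm{diag}(\dot X)=0.$$

Since $Z$ is invertible on $\ker X$, the first equation implies $\Pi_{\ker X}\dot X\Pi_{\ker X}=0$. Thus the real and imaginary parts of $(\dot X,\dot Z)$ are tangent to $\mathcal N$. They lie in the kernel of the differential of $\mathcal E$, so they vanish.

In particular, $\dot V=\dot\Lambda=0$, and so $(V-\mu_jI)\dot w_j=\dot\mu_jw_j$. Multiplying by $w_j^T$ gives $\dot\mu_j=0$. Since $\mu_j$ is simple, $\dot w_j$ is a multiple of $w_j$. The equation $w_j^Tw_j=\mu_j$ now forces $\dot w_j=0$, which proves the claim.

*Counting solutions.* We use the multihomogeneous Bézout theorem (Morgan and Sommese 1987). Split the unknowns of a square system into groups of sizes $n_g$, and let equation $i$ have degree at most $d_{ig}$ in group $g$. Then the number of isolated complex solutions is at most the coefficient of $\prod_gt_g^{n_g}$ in $\prod_i\sum_gd_{ig}t_g$.

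Take one group for all the $w_j$, one for $\Lambda$, and one for each $\mu_j$. The bound is the coefficient of $\omega^{nk}t^ns_1\cdots s_k$ in

$$(2\omega+t)^n\prod_{j=1}^k(\omega+t+s_j)^n(2\omega+s_j).$$

Set $\omega=1$ and extract the coefficient of each $s_j$. The bound is at most $(2n+1)^k$ times the coefficient of $t^n$ in $(2+t)^n(1+t)^{nk}$. Evaluation at $t=1/k$ shows that this coefficient is at most $(2k+1)^ne^n$. So a generic target has at most

$$\beta=\frac{(n+\frac12)^k}{k!}\,(2k+1)^ne^n\le e^{1/2}(3e^2k)^n$$

stationary points. Since $n\ge3$, we have $\beta+1\le(30k)^n$.

*Lower rank.* At most one local minimizer has rank below $d$. This is known (Journée et al. 2010), and we include the short argument.

Let $X$ be such a minimizer, and put $S=X-C-\mathrm{diag}((X-C)X)$. Then $\langle S,X\rangle=0$. For $\xi\in\mathbb R^n$ and $t\ge0$, rescale the rows and columns of $X+t\xi\xi^T$ to obtain a unit diagonal. This curve is feasible, and the derivative of $F_C$ along it at $t=0$ is $\xi^TS\xi$. Hence $S\succeq0$.

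Every correlation matrix $X'$ now satisfies $\langle X-C,X'-X\rangle=\langle S,X'\rangle\ge0$. So $X$ is the unique projection of $C$ onto the convex set of all correlation matrices.

*Conclusion.* A generic target has at most $\beta+1$ local minimizers. As there are finitely many, they are strict. Lemma 3.3(ii) gives items 2 and 3 for every target. Item 1 follows because non-degenerate stationary points persist under small changes of $C$. $\square$

## Appendix B. Proof of Proposition 5.1

The geometric spacing of scales below is suggested by the rational approximation of Newman (1964). Put

$$R=2^{20},\qquad h_j=R^{j-q-1},\qquad\alpha_j=\sqrt{h_j},\qquad x_0=\Big(1-\sum_{j=1}^qh_j\Big)^{1/2}\ge\tfrac12.$$

For $1\le j\le q$, let $M_j=\theta_jh_j^2$, where $\theta\in[2^{-10},2^8]^q$ will be chosen later. For every such $\theta$, we have $0<M_1<\dots<M_q$.

Write $u=(x,z_1,\dots,z_q)$. Let $\tau$ be the Taylor polynomial of degree two of $\sqrt{2+2x}$ at $x_0$. Define

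$$E(u,v)=v\cdot(u+e_0)+\tau(x)+D(z),\qquad D(z)=\sum_{j=1}^qM_j(z_j-\alpha_j)^2.$$

This has the form (5.1). Since $|u+e_0|=\sqrt{2+2x}$, the minimum over $v$ is

$$G(u)=\varphi(x)+D(z),\qquad\varphi(x)=\tau(x)-\sqrt{2+2x}.$$

The function $\varphi$ and its first two derivatives vanish at $x_0$, and $\varphi'''=-3(2+2x)^{-5/2}$. So $\varphi$ is strictly decreasing, and $G>0$ for $x<x_0$.

Assume from now on that $x\ge x_0$, and put

$$t=x^2-x_0^2=\sum_{j=1}^q(h_j-z_j^2).$$

Then $t/2\le x-x_0\le t$, and Taylor's theorem gives

$$-t^3\le\varphi(x)\le-2^{-9}t^3. \tag{B.1}$$

*Barriers.* Let $s_j=4h_j/R$ for $1\le j\le q+1$. Then $s_{j+1}=4h_j$ and $\sum_{i<j}h_i\le s_j/2$. In particular, $t<s_{q+1}$.

Fix $j\le q$. Use $h_i-z_i^2\le h_i$ for $i<j$, and $h_i-z_i^2\le2\alpha_i(\alpha_i-z_i)$ for $i\ge j$. The Cauchy–Schwarz inequality gives

$$t-\sum_{i<j}h_i\le2\Big(D\sum_{i\ge j}\frac1{\theta_ih_i}\Big)^{1/2}\le2\Big(\frac{2D}{\theta_jh_j}\Big)^{1/2}.$$

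The last step uses $\theta_j/\theta_i\le2^{18}\le R-1$. The left side is at least $t/2$ if $t\ge s_j$ or if $j=1$. In these cases, (B.1) yields

$$G(u)\ge t^2\Big(\frac{\theta_jh_j}{32}-t\Big). \tag{B.2}$$

We have $\theta_jh_j/32\ge2^{-15}h_j>s_j$. Therefore $G>0$ whenever $t=s_j$, and $G\ge0$ for $0\le t\le s_1$.

*Equal depths.* For $1\le j\le q$, define

$$K_j=\{u\in S^q:\ x\ge x_0,\ s_j\le t\le s_{j+1}\},\qquad\psi_j(\theta)=\min_{K_j}G.$$

The compact set $K_j$ does not depend on $\theta$, so $\psi_j$ is continuous.

If $\theta_j=2^8$, then $\theta_jh_j/32=8h_j>s_{j+1}$, and (B.2) gives $\psi_j>0$. If $\theta_j=2^{-10}$, take $z_j=0$ and $z_i=\alpha_i$ for $i\ne j$. This point has $t=h_j$, so it lies in $K_j$. By (B.1),

$$\psi_j\le(2^{-10}-2^{-9})h_j^3<0.$$

The Poincaré–Miranda theorem states that a continuous map from a box in $\mathbb R^q$ to $\mathbb R^q$ has a zero if, for each $j$, its $j$-th component has opposite signs on the two $j$-th faces. So we can fix $\theta$ with $\psi_1=\dots=\psi_q=0$.

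Then $G\ge0$ on the whole sphere, which proves (i). Each $K_j$ contains a zero with $s_j<t<s_{j+1}$, so there are at least $q$ distinct zeros.

*Form of the zeros.* At a zero of $E$ we have $x\ge x_0$ and $v=-(u+e_0)/|u+e_0|$. Moreover, $u$ minimizes $G$ on the sphere. The Lagrange conditions are

$$\varphi'(x)+2\lambda x=0,\qquad M_j(z_j-\alpha_j)+\lambda z_j=0.$$

The first gives $\lambda\ge0$, and the second gives the formula in (ii). A zero is determined by its $\lambda$, so (iii) follows. $\square$

## Appendix C. Proof of Proposition 6.3

Call the first $n_0=2\rho m+2r$ coordinates *active*. Divide them into $\rho+r$ groups. The first $\rho$ groups are the blocks. Each remaining group is a pair, formed by corresponding rows of the two copies of $W$.

For each group $g$, let $\sigma_g$ equal $+1$ on its first half, $-1$ on its second half, and $0$ elsewhere. Let $T$ consist of the vectors that are supported on the active coordinates and are orthogonal to every $\sigma_g$. Then $\dim T=2\rho m-\rho+r$.

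Let $Q$ be an orthogonal projection of rank $r$ with range in $T$, and with the same diagonal as $Q^*=U(y^*)U(y^*)^T$. An orthonormal basis of its range has the block form

$$(y;\ W/\sqrt2;\ W/\sqrt2;\ 0),\qquad y^Ty+W^TW=I,$$

with $y$ balanced. Since $\|y\|=\|y^*\|<1$, the matrix $W$ is invertible. By polar decomposition, exactly one such basis has $W$ symmetric positive definite.

For this basis, the active diagonal entries of $Q$ are the squared row lengths of $y$ and the numbers $\frac12(1-(y^Ty)_{jj})$. So $y\mapsto U(y)U(y)^T$ is a continuous bijection from the compact set $\mathcal Y$ onto the set of these projections. It is therefore a homeomorphism.

Define

$$(P^*,d_0)=\begin{cases}(Q^*,\ \rho+2r),&k=d,\\ (\Pi_T-Q^*,\ 2\rho m+r),&k\ne d.\end{cases}$$

In both cases $d_0=\rho+r+\mathrm{rank}P^*$, and (6.2) gives $1\le d-d_0\le n-n_0$. The diagonal of $P^*$ has a constant value $p_g\in[0,1]$ on each group.

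On the inactive coordinates, let $X_{\rm pad}$ be a direct sum of $d-d_0$ all-ones matrices. Put

$$X_0=\sum_g\big(1-\tfrac12p_g\big)\sigma_g\sigma_g^T+X_{\rm pad}.$$

Its non-zero eigenvalues are at least $1$, its rank is $d-\mathrm{rank}P^*$, and $T\subseteq\ker X_0$. A matrix $X_0+\frac12P\in\mathcal G$ has unit diagonal exactly when $\mathrm{diag}(P)=\mathrm{diag}(P^*)$.

Lemma 6.1 now gives (i). If $k=d$, take $X_1=X_0$ and the plus sign. Otherwise take $X_1=X_0+\frac12\Pi_T$ and the minus sign.

The matrices $X_0$, $\Pi_T$ and $\Pi_{\ker X_0}$ are $\Gamma$-invariant and have no non-zero entries between different groups. This gives (ii). Finally, $X_1$ is scalar on $T$, which gives (iii). $\square$

## Appendix D. Proof of Theorem 6.5

*One sphere.* Write $m=m_1+\dots+m_r$ as in Section 5.2. Choose $M_1<\dots<M_r$ such that

$$c_j=\sum_{i\ne j}\frac{m_i}{M_j-M_i}\ne0\qquad\text{for all }j.$$

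A generic choice will do. Choose $p_j>0$ with $p_j^2/m_j$ strictly increasing in $j$. On $S^{r-1}$, consider

$$g(u)=\sum_jM_ju_j^2-2\delta\,p\cdot u.$$

Near $e_i$, use the coordinates $u_j$ with $j\ne i$. For small $\delta>0$, the function $g$ has a critical point there, with

$$u_j=\frac{\delta p_j}{M_j-M_i}+O(\delta^2).$$

Its Hessian is $2\,\mathrm{diag}(M_j-M_i)_{j\ne i}+O(\delta)$. Let $(u_a^*)$ be an arrangement of these $r$ critical points.

*The constraints.* Apply Proposition 6.3 with $\rho=1$ and with rows $\eta u_a^*$. Writing the rows of $y$ as $\eta u_a$ identifies $\mathcal Y$ with a subset of $(S^{r-1})^{2m}$ that does not depend on $\eta$. Its equations are

$$\sum_{a\le m}u_a-\sum_{a>m}u_a=0,\qquad\sum_au_{aj}^2=\sum_a(u^*_{aj})^2\quad(j<r).$$

At an arrangement, let $J$ be the Jacobian of these equations, and let $H$ be the Hessian of $\sum_ag(u_a)$. The off-diagonal blocks of $JH^{-1}J^T$ vanish, because the two halves cancel. The first diagonal block is $\mathrm{diag}(c_j)+O(\delta)$.

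Near $e_i$, the derivative of $(u_1^2,\dots,u_r^2)$ with respect to $u_j$ is $2u_j(e_j-e_i)$. So the second diagonal block is

$$4\delta^2\sum_{i<j}\frac{m_ip_j^2-m_jp_i^2}{(M_j-M_i)^3}\,(e_j-e_i)(e_j-e_i)^T+O(\delta^3),$$

with the last row and column removed. The leading term is a reduced Laplacian of a complete graph with positive weights, and is therefore positive definite.

Fix $\delta$ so small that $JH^{-1}J^T$ is invertible. Then $J$ has full rank, and $H$ is non-degenerate on $\ker J$.

On $\mathcal Y$ we have $\sum_ag(u_a)=\mathrm{const}-2\delta\sum_ap\cdot u_a$. Hence every arrangement is a non-degenerate critical point of $\sum_ap\cdot u_a$ on $\mathcal Y$. As $\eta\downarrow0$, we have $W\to I$ together with all derivatives. We can therefore fix $\eta$ so that

$$\ell=\sum_ap\cdot Wu_a$$

has $L(m,r)$ non-degenerate critical points on $\mathcal Y$, at each of which $J$ has full rank. As in Theorem 6.4, $\ell=\langle B,X(y)\rangle+\mathrm{const}$ for some $B$ with zero diagonal.

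*Transfer to (1.1).* Let $X=X(y)$ be one of these points, and let $A$ be as in (6.1). The function $\frac12\|A-\cdot\|^2$ has a minimum at $X$ on the manifold of positive semidefinite matrices of rank $d$.

Work in a joint eigenbasis of $X$ and $A$. Let $x_j\ge\frac12$ be the non-zero eigenvalues of $X$, and let $z_i\in\{\frac12,\kappa\}$ be the eigenvalues of $A$ on $\ker X$. A curve in this manifold with velocity

$$\begin{pmatrix}S&K^T\\K&0\end{pmatrix}$$

has lower right block $t^2K\,\mathrm{diag}(x_j)^{-1}K^T+O(t^3)$. The Hessian is therefore

$$\|S\|^2+2\sum_{i,j}\Big(1-\frac{z_i}{x_j}\Big)K_{ij}^2.$$

It is positive semidefinite. Its kernel is given by $S=0$ and by $K_{ij}=0$ unless $x_j=z_i=\frac12$. This is the tangent space of $\mathcal G$.

On $C^*_{n,d}$, the function $\frac12\|A-\cdot\|^2$ differs from $F_{C_0}$ by a constant. So the kernel of the Hessian of $F_{C_0}$ consists of the tangent vectors to $\mathcal G$ with zero diagonal. By the polar decomposition in Appendix C, the balanced matrices $y$ of norm below $1$ form a smooth chart of $\mathcal G$. In this chart the kernel is $\ker J$, which is the tangent space of $\mathrm{Sol}(C_0)$.

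By the Morse–Bott lemma, there are coordinates $(s,w)$ on $C^*_{n,d}$ near $X$ in which $\mathrm{Sol}(C_0)=\{w=0\}$ and $F_{C_0}=\mathrm{const}+|w|^2$. Write $b(s,w)$ for $\langle B,\cdot\rangle$. For $\varepsilon>0$, the stationarity equations for $C_0-\varepsilon B$ are

$$2w+\varepsilon\,\partial_wb=0,\qquad\partial_sb=0.$$

At $\varepsilon=0$, this system has a non-singular solution at $X$. The implicit function theorem continues it to small $\varepsilon>0$. The Hessian of the perturbed objective is the Jacobian of this system with the second group of rows multiplied by $\varepsilon$, so it is invertible.

Thus, for small $\varepsilon>0$, the positive definite correlation matrix $C_0-\varepsilon B$ has at least $L(m,r)$ non-degenerate stationary points. $\square$
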